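# Optimal constants for entanglement-assisted coding over classical channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much shared entanglement can help in a single use of a finite classical channel, both for one bit and in the limit of many bits. For one bit, entanglement multiplies the bias by at most $\sqrt2$, and this constant is optimal. The third level of the semidefinite programming hierarchy of Berta, Fawzi and Scholz certifies this bound for every channel, whereas the worst-case ratio of the first level to the unassisted bias is exactly $3/2$. In the other direction, entanglement always attains a fraction $2/\pi$ of the non-signaling bias, and this is optimal for tensor product protocols of any dimension. For $k$ bits, we construct channels on which entanglement gives perfect transmission while every unassisted code succeeds with probability at most $1-1/e+2^{-\Omega(k)}$. Hence the bound $e/(e-1)$ of Barman and Fawzi on the quantum advantage is asymptotically tight.

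## 1. Introduction

### 1.1. Setting

Shared entanglement does not change the capacity of a classical channel, but it can make a single use of the channel more reliable [6, 14]. We ask how large this effect can be.

Let $W(y|x)$ be a channel with finite alphabets $X$ and $Y$, over which a uniformly random $k$-bit message $i$ is to be sent. In an entanglement-assisted protocol, the sender obtains the input $x$ from a measurement $\{E(x|i)\}_x$ on her half of a state $\psi\in\mathcal H\otimes\mathcal H$. The receiver obtains his guess from a measurement $\{D(i|y)\}_i$ on the other half. The optimal success probability is

$$
\mathrm S^*(W,k):=\sup_{\mathcal H,\psi,E,D}\ \frac1{2^k}\sum_{i,x,y}W(y|x)\,\langle\psi|E(x|i)\otimes D(i|y)|\psi\rangle ,
$$

with no bound on the dimension. Taking $\mathcal H=\mathbb C$ gives the unassisted value $\mathrm S$. Allowing all non-signaling correlations gives a linear program $\mathrm S^{\rm NS}$.

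Berta, Fawzi and Scholz [3] introduced a decreasing sequence of semidefinite programs $\mathrm S^{\mathrm{sdp}_\ell}\ge\mathrm S^*$. These remain upper bounds if the tensor product is replaced by commuting operators. For $k=1$ we work with the *bias* $\beta(W):=2\,\mathrm S(W,1)-1$, and define $\beta^*$, $\beta^{\rm NS}$ and $\beta^{\mathrm{sdp}_\ell}$ in the same way.

A basic example is the *subset channel* $Z_{n,r}$. It maps $x\in[n]$ to a uniformly random $r$-element subset of $[n]$ containing $x$. The channel $Z_{4,2}$ was used by Prevedel et al. [14] and has $\beta=2/3$. In [3], a protocol with bias $\sqrt{2/3}$ is given for it, and the first level of the hierarchy is found numerically to match. To our knowledge, the resulting ratio $\beta^*/\beta=\sqrt{3/2}$ is the largest in the literature.

The known general upper bounds pass through non-signaling correlations. Hemenway, Miller, Shi and Wootters [11] proved $\beta^{\rm NS}\le(2-2/|X|)\beta$. They obtained a better constant for quantum devices with binary inputs and outputs, and asked for stronger bounds for general entanglement. Barman and Fawzi [2] proved

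$$
\mathrm S(W,k)\ge(1-1/e)\,\mathrm S^{\rm NS}(W,k)\ge(1-1/e)\,\mathrm S^*(W,k), \tag{1}
$$

and showed that the constant is tight for non-signaling assistance. For the related problem of sending one bit through a quantum channel without assistance, see [8].

### 1.2. Results

Our first contribution is a set of optimal constants for one bit. The suprema below range over all finite channels with $\beta(W)>0$.

| Ratio | Supremum | Reference |
|---|---|---|
| $\beta^{\rm NS}/\beta$ | $2$ | [11] |
| $\beta^{\mathrm{sdp}_1}/\beta$ | $3/2$ | Theorem 2 |
| $\beta^{\mathrm{sdp}_\ell}/\beta$, for each $\ell\ge3$ | $\sqrt2$ | Theorem 3 |
| $\beta^*/\beta$ | $\sqrt2$ | Theorem 3 |
| $\beta^{\rm NS}/\beta^*$ | $\pi/2$ | Theorem 5 |

This answers the question of [11]. It also shows that, as a bound on the worst-case quantum advantage for one bit, the hierarchy of [3] improves between its first and third levels and never afterwards.

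The last row rests on a sharp trace norm inequality, which gives $\beta^*(Z_{2r,r})\to2/\pi$. The same inequality shows that the agreement observed in [3] for $Z_{4,2}$ does not extend to larger subset channels. On $Z_{3r,r}$ the first level returns success probability one, although $\mathrm S^*(Z_{3r,r},1)<0.942$ for large $r$ (Corollary 6).

Our second contribution concerns long messages. Theorem 7 gives channels with $\mathrm S^*(W,k)=1$ and $\mathrm S(W,k)\le1-1/e+2^{-\Omega(k)}$. Thus no upper bound on $\mathrm S^*$ can improve the constant in (1).

### 1.3. Organization of the Paper

Section 2 treats one bit and Section 3 treats many bits. The protocol attaining $\sqrt2$ is given in Appendix A, and the trace norm inequality is proved in Appendix B.

## 2. Sending One Bit

### 2.1. Setup

Write $W_x:=W(\cdot|x)\in\mathbb R^Y$. By [11, Proposition 4 and Eq. (6)],

$$
\beta(W)=\frac12\max_{x,x'}\|W_x-W_{x'}\|_1,\qquad
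\beta^{\rm NS}(W)=\min_{c\in\mathbb R^Y}\max_x\|W_x-c\|_1 . \tag{2}
$$

The minimax theorem turns the second expression into a maximum over input distributions $\mu$,

$$
\beta^{\rm NS}(W)=\max_\mu\sum_y\min_{c\in\mathbb R}\sum_x\mu(x)\,|W(y|x)-c| . \tag{3}
$$

In particular, $\beta(Z_{n,r})=(n-r)/(n-1)$, and the uniform distribution gives $\beta^{\rm NS}(Z_{n,r})=1$ for $r\le n/2$.

Truncating the Schmidt decomposition of $\psi$ shows that finite-dimensional spaces suffice for the supremum defining $\mathrm S^*$. Let $\sigma$ be the receiver's reduced state. Depending on the message, his unnormalized state given $x$ is $\sigma^{1/2}E_x\sigma^{1/2}$ or $\sigma^{1/2}F_x\sigma^{1/2}$, where $\{E_x\}$ and $\{F_x\}$ are positive operator-valued measures (POVMs). Every such triple arises from a protocol. Optimizing the decoder gives

$$
\beta^*(W)=\sup_{\sigma,E,F}\ \frac12\sum_y\Big\|\sum_xW(y|x)\,\sigma^{1/2}(E_x-F_x)\sigma^{1/2}\Big\|_1 . \tag{4}
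$$

We next restate levels one and three of [3, Section 2.4]. Take self-adjoint non-commuting symbols $e_x,f_x$ for the encodings of the two messages, and $d_{0,y},d_{1,y}$ for the decoder. Let $\mathcal A$ be the space of real affine polynomials in these symbols. Let $\mathcal C\subset\mathcal A$ be the convex cone generated by $1$, by $v$ and $1-v$ for every symbol $v$, and by the normalizations

$$
\pm\Big(1-\sum_xe_x\Big),\qquad\pm\Big(1-\sum_xf_x\Big),\qquad\pm(1-d_{0,y}-d_{1,y}).
$$

A feasible moment matrix may be replaced by its real part. For $\ell\in\{1,3\}$, it is then a symmetric positive semidefinite bilinear form $(a,b)\mapsto L(a\otimes b)$ on real polynomials of degree at most $\ell$, such that

$$
L(1\otimes1)=1,\qquad L\big(q\,(g\otimes h)\,q\big)\ge0\quad\text{for all }g,h\in\mathcal C. \tag{5}
$$

Here $q=1\otimes1$ if $\ell=1$, and $q$ ranges over $\mathcal A\otimes\mathcal A$ if $\ell=3$.

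For $a,b\in\mathcal A$ we write $\langle a,b\rangle:=L(a\otimes b)$. Since $\mathcal C$ spans $\mathcal A$, the normalizations are null vectors of this form. With $B_y:=2d_{0,y}-1$, the value $\beta^{\mathrm{sdp}_\ell}(W)$ is the supremum over feasible $L$ of

$$
\operatorname{bias}(L):=\frac12\sum_{x,y}W(y|x)\,\langle e_x-f_x,B_y\rangle . \tag{6}
$$

### 2.2. From Relaxations to Classical Codes

A feasible $L$ defines two distributions on pairs of codewords,

$$
\pi_0(x,x'):=\langle e_x,1\rangle\langle f_{x'},1\rangle,\qquad\pi_1(x,x'):=\langle e_x,f_{x'}\rangle .
$$

The non-negativity of $\pi_1$ is one of the constraints that [3] added to earlier hierarchies. For $A\subseteq X$, let $c_j(A)$ be the probability under $\pi_j$ that exactly one of $x,x'$ lies in $A$. Put $e_A:=\sum_{x\in A}e_x$, and define $f_A$ likewise. The standard decomposition of an $\ell_1$ metric into cuts lets us treat one set at a time.

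**Lemma 1.** *Suppose that $\lambda_0,\lambda_1\ge0$ satisfy*

$$\langle e_A-f_A,B_y\rangle\le\lambda_0c_0(A)+\lambda_1c_1(A)$$

*for all $A\subseteq X$ and $y\in Y$. Then $\operatorname{bias}(L)\le(\lambda_0+\lambda_1)\beta(W)$.*

*Proof.* Let $A_{y,t}:=\{x:W(y|x)>t\}$. Then

$$
\operatorname{bias}(L)=\frac12\sum_y\int_0^1\langle e_{A_{y,t}}-f_{A_{y,t}},B_y\rangle\,dt .
$$

Moreover, $\sum_y\int_0^1c_j(A_{y,t})\,dt=\mathbb E_{\pi_j}\|W_x-W_{x'}\|_1\le2\beta(W)$ by (2). ∎

Now fix $A$ and $y$, write $B=B_y$ and $c_j=c_j(A)$, and set

$$
z:=2e_A-1,\quad z':=2f_A-1,\quad u:=\frac{z+z'}2,\quad w:=\frac{z-z'}2,\quad
\delta:=\langle w,B\rangle,\quad m:=\langle u,1\rangle .
$$

The quantity to be bounded in Lemma 1 is $\delta$. The polynomials $1\pm z$, $1\pm z'$ and $1\pm B$ lie in $\mathcal C$. From $\langle1-z,1+z\rangle\ge0$ we get $\langle z,z\rangle\le1$, and similarly for $z'$ and $B$. Using the Cauchy–Schwarz inequality for the first relation, we have

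$$
\delta^2\le\langle w,w\rangle,\qquad
c_0=\frac{1-\langle z,1\rangle\langle z',1\rangle}2\ge\frac{1-m^2}2,\qquad
c_1=\frac{1-\langle z,z'\rangle}2=\frac{1-\langle u,u\rangle+\langle w,w\rangle}2 . \tag{7}
$$

### 2.3. First Level Relaxation

**Theorem 2.** *Every finite channel satisfies $\beta^{\mathrm{sdp}_1}(W)\le\frac32\beta(W)$. The constant is optimal, since $\beta^{\mathrm{sdp}_1}(Z_{3r,r})=1$ for all $r$, while $\beta(Z_{3r,r})\to2/3$.*

*Proof.* We have $\langle u,u\rangle+\langle w,w\rangle=\frac12(\langle z,z\rangle+\langle z',z'\rangle)\le1$, so (7) gives $c_1\ge\delta^2$. For both choices of sign,

$$
0\le\langle1\pm z,1\mp B\rangle+\langle1\pm z',1\pm B\rangle=2(1\pm m-\delta).
$$

Hence $m^2\le(1-\delta)^2$, and $c_0\ge\delta-\delta^2/2$. It follows that $\delta\le c_0+c_1/2$, and Lemma 1 gives the upper bound.

For the example, let $n=3r$ and take the inner product of $L^2([n]\times[n])$ with the uniform probability measure. Represent $1$ by the constant function. Represent $e_x$ and $f_x$ by the indicators that the first, respectively the second, coordinate equals $x$. For an output set $A$, put

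$$
B_A:=\tfrac32(e_A-f_A),\qquad d_{0,A}:=\tfrac12(1+B_A),\qquad d_{1,A}:=\tfrac12(1-B_A).
$$

All normalizations hold. Moreover, $\langle1,B_A\rangle=0$, $\langle B_A,B_A\rangle=1$, and

$$
\langle e_x,B_A\rangle=-\langle f_x,B_A\rangle=\begin{cases}1/n,&x\in A,\\-1/(2n),&x\notin A.\end{cases}
$$

Since $\langle e_x,1\rangle=\langle f_x,1\rangle=1/n$ and $|\langle B_A,B_{A'}\rangle|\le1$, any two symbols have non-negative inner product. Every element of $\mathcal C$ is represented by a non-negative combination of symbols, so (5) holds. The objective (6) equals one. ∎

### 2.4. Third Level and the Quantum Value

If $z$ and $z'$ are involutions, then $u$ and $w$ anticommute. This is the mechanism behind Tsirelson's bound and its tilted variants [1]. We use it to trade $\delta$ against $m$ by Bessel's inequality. The third level has enough constraints to carry out this argument without assuming projective measurements.

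**Theorem 3.** *For every finite channel and every $\ell\ge3$,*

$$
\beta^*(W)\le\beta^{\mathrm{sdp}_\ell}(W)\le\sqrt2\,\beta(W).
$$

*There are channels $T_n$ with $\beta(T_n)=1/2$ and $\beta^*(T_n)\to1/\sqrt2$.*

*Proof.* The first inequality and the monotonicity in $\ell$ are from [3], and the channels $T_n$ are analyzed in Appendix A. Let $L$ be feasible at level three. By Lemma 1, it remains to show that $c_0+c_1\ge\sqrt2\,\delta$. We may assume $\delta>0$.

Let $\mathcal Q$ be the convex cone generated by the polynomials $bgb$ with $b\in\mathcal A$ and $g\in\mathcal C$. By (5), $L$ is non-negative on the tensor product of any two elements of $\mathcal Q$. The cone contains all squares of affine polynomials. The identity

$$
2(1-z^2)=(1-z)(1+z)(1-z)+(1+z)(1-z)(1+z)
$$

and its analogues show that it also contains $s:=(1-z^2)/4$, $s':=(1-z'^2)/4$ and $1-B^2$. We have

$$
u^2+w^2=1-2s-2s',\qquad uw+wu=2(s'-s). \tag{8}
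$$

Set $a:=L\big((w^2+s+s')\otimes1\big)$. Then $L\big((u^2+s+s')\otimes1\big)=1-a$, and so $0\le a\le1$.

For real $\lambda,\kappa$, put $q:=1\otimes1-\lambda\,w\otimes B-\kappa\,u\otimes1$. The functional $L$ is non-negative on each term of

$$
q^2+s\otimes(\kappa+\lambda B)^2+s'\otimes(\kappa-\lambda B)^2+\lambda^2(w^2+s+s')\otimes(1-B^2).
$$

In this sum the terms containing $B^2$ cancel, and by (8) so do those containing $\lambda\kappa$. Applying $L$ gives

$$
1-2\lambda\delta-2\kappa m+\lambda^2a+\kappa^2(1-a)\ge0 .
$$

Since $\delta>0$ and $\lambda$ is arbitrary, $a>0$. Choose $\lambda=\delta/a$. Non-negativity for all $\kappa$ then implies

$$
m^2\le(1-a)\Big(1-\frac{\delta^2}a\Big). \tag{9}
$$

Finally, $L\big((u\otimes1-1\otimes u)^2\big)\ge0$ and the symmetry of $L$ give $\langle u,u\rangle\le L(u^2\otimes1)\le1-a$. Inserting this and (9) into (7) yields

$$
2(c_0+c_1)\ge2-(1-a)\Big(1-\frac{\delta^2}a\Big)-(1-a)+\delta^2=2a+\frac{\delta^2}a\ge2\sqrt2\,\delta .\qquad∎
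$$

Because the hierarchy also bounds commuting operator protocols, $\sqrt2$ is the optimal constant in that model as well. For the second level, Theorems 2 and 3 place the worst-case ratio in $[\sqrt2,3/2]$. We have not determined it.

### 2.5. Relation to Non-Signaling Codes

We now ask how far $\beta^*$ can fall below its relaxations. This requires an upper bound on the quantum value that goes beyond the first level.

**Proposition 4.** *Let $\sigma$ be a density matrix, and let $\{E_x\}$ and $\{F_x\}$ be POVMs on the same finite-dimensional space, indexed by the same finite set. Let $\xi_x\in\{0,1\}$ be independent with mean $p\in(0,1)$, and put $\bar p:=1-p$. Then*

$$
\mathbb E\,\Big\|\sum_x\xi_x\,\sigma^{1/2}(E_x-F_x)\sigma^{1/2}\Big\|_1\le G(p):=\frac{4p\bar p}\pi\cdot\frac{\ln(\bar p/p)}{\bar p-p},
$$

*where $G(1/2):=2/\pi$.*

The proof is in Appendix B. To apply the proposition to $Z_{n,r}$, put $p=r/n$. The objective in (4) is then

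$$
\frac1{2p}\,\mathbb E_A\Big\|\sum_{x\in A}\sigma^{1/2}(E_x-F_x)\sigma^{1/2}\Big\|_1 ,
$$

with $A$ uniform among the $r$-element subsets.

Generate $A$ as the first $r$ elements of a random ordering of $[n]$. Let $A'$ consist of the first $K$ elements, where $K$ is an independent binomial variable with parameters $n$ and $p$. Then $A'$ contains each $x$ independently with probability $p$. Each $x$ lies in the symmetric difference of $A$ and $A'$ with probability $\mathbb E|K-r|/n\le\sqrt{p\bar p/n}$. By the triangle inequality, replacing $A$ by $A'$ changes the expected norm by at most $2\sqrt{p\bar p/n}$. Therefore

$$
\beta^*(Z_{n,r})\le\frac{G(p)}{2p}+\sqrt{\frac{\bar p}r}. \tag{10}
$$

For $p=1/2$ this bound is asymptotically attained by measuring in two bases in random relative position. Haar-random unitaries and free probability were used earlier to round relaxations of non-commutative constraint satisfaction problems [7].

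**Theorem 5.** *Every finite channel satisfies $\beta^*(W)\ge\frac2\pi\beta^{\rm NS}(W)$. For the tensor product value $\beta^*$ the constant is optimal, since $\beta^{\rm NS}(Z_{2r,r})=1$ and*

$$
\frac2\pi\le\beta^*(Z_{2r,r})\le\frac2\pi+\frac1{\sqrt{2r}} .
$$

*Proof.* The upper bound is (10), so only the first claim needs proof. Let $N$ be even, let $x_1,\dots,x_N\in X$, and let $\tau$ be the normalized trace on $\mathbb C^N$. In (4) take

$$
\sigma=\mathbb 1/N,\qquad E_x=\sum_{j:\,x_j=x}|j\rangle\langle j|,\qquad F_x=UE_xU^*,
$$

with $U$ Haar distributed. Writing $M_y:=\sum_xW(y|x)E_x$, we obtain

$$
\beta^*(W)\ge\frac12\sum_y\mathbb E\,\tau|M_y-UM_yU^*| . \tag{11}
$$

Fix $y$. Let $J$ be the diagonal matrix with $+1$ at the $N/2$ largest diagonal entries of $M_y$ and $-1$ at the others. If $c$ is a median of these entries, then $\tau(M_yJ)=\tau|M_y-c|$.

Put $O:=\operatorname{sgn}(J-UJU^*)$. By Haar invariance, $\mathbb E\,O$ commutes with every unitary that commutes with $J$. Hence $\mathbb E\,O=\alpha J+\alpha'\mathbb 1$ for some scalars $\alpha,\alpha'$. Since $U^*$ is also Haar distributed, $\mathbb E[U^*OU]=-\mathbb E\,O$. Thus, for every matrix $M$,

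$$
\mathbb E\,\tau\big((M-UMU^*)O\big)=2\alpha\,\tau(MJ)+2\alpha'\tau(M).
$$

Taking $M=\mathbb 1$ shows that $\alpha'=0$. Taking $M=J$ shows that $\alpha$ equals $\alpha_N:=\frac12\mathbb E\,\tau|J-UJU^*|$, which depends only on $N$. Taking $M=M_y$ and using $\|O\|\le1$ in (11) gives

$$
\beta^*(W)\ge\alpha_N\sum_y\min_c\frac1N\sum_j|W(y|x_j)-c| .
$$

Let $N\to\infty$, with the empirical distribution of the $x_j$ tending to a maximizer in (3). The sum tends to $\beta^{\rm NS}(W)$.

By Voiculescu's asymptotic freeness theorem [17], $\mathbb E\,\tau\big((JUJU^*)^j\big)\to0$ for every integer $j\ne0$. The mean spectral measure of the unitary $JUJU^*$ therefore tends to the uniform measure on the circle. Since $|J-UJU^*|=|\mathbb 1-JUJU^*|$, we conclude that

$$
\alpha_N\to\frac1{4\pi}\int_0^{2\pi}|1-e^{i\theta}|\,d\theta=\frac2\pi .\qquad∎
$$

Combining Theorem 2 with (10) at $p=1/3$ gives a gap between the first level and the quantum value.

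**Corollary 6.** *We have $\mathrm S^{\mathrm{sdp}_1}(Z_{3r,r},1)=1$ for every $r$, whereas the tensor product value satisfies*

$$
\limsup_{r\to\infty}\mathrm S^*(Z_{3r,r},1)\le\frac12+\frac{2\ln2}\pi<0.942 .
$$

*Moreover, $\pi/(4\ln2)\le\sup_W\beta^{\mathrm{sdp}_1}(W)/\beta^*(W)\le3/2$.*

The exact value of this last supremum remains open.

## 3. Sending Many Bits

For one bit, the largest advantage from entanglement is strictly smaller than the largest advantage from non-signaling correlations. We now show that the two agree in the limit of long messages.

Contextuality and pseudo-telepathy are known to separate the assisted and unassisted zero-error problems [6]; see [12] for a recent reduction from games to channels. Here we need the classical error to be as large as (1) allows. For this we apply the partition idea from Feige's reduction to maximum coverage [9] to a game with a perfect entangled strategy. The connection between coverage and channel coding is from [2].

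**Theorem 7.** *There are constants $C,c>0$ such that for every $k\ge3$ some finite channel $W$ satisfies*

$$
\mathrm S^*(W,k)=1,\qquad\mathrm S(W,k)\le1-\frac1e+C\,2^{-ck}.
$$

*Consequently, $\sup_W\mathrm S^*(W,k)/\mathrm S(W,k)\to e/(e-1)$ as $k\to\infty$.*

*Proof.* **The game.** We use the following form of the magic square game [13, 4]. The first player receives one of the six lines (rows and columns) of a $3\times3$ grid, chosen uniformly. She assigns bits to its cells, with even parity for a row and odd parity for a column. The second player receives a uniformly random cell of that line, and must output the same bit for it.

This game has a perfect strategy using two maximally entangled pairs of qubits, and its classical value is less than one. By Raz's parallel repetition theorem [15], there is a $\gamma\in(0,1)$ such that the $t$-fold repetition has classical value at most $\gamma^t$ for all $t$.

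Let $M:=2^k$ and $t:=\lfloor k/3\rfloor$, so that $6^t\le M$. Assign a $t$-tuple of lines to every message $i\in[M]$, using each tuple at most $2M/6^t$ times. Consider the repeated game in which the first player receives a uniformly random $i$ and answers for its tuple. It still has a perfect entangled strategy. Against a fixed classical strategy of the second player, her best winning probability given $i$ depends only on the tuple. Hence the classical value is at most $\varepsilon:=2\gamma^t$.

Each $i$ is compatible with $3^t$ questions $v$ of the second player. Let $N(v)$ be the set of messages compatible with $v$. The question $v$ has probability $|N(v)|/(3^tM)$, and given $v$ the message is uniform on $N(v)$. Expectations over $v$ refer to this distribution. A valid answer $a$ to a question $i\in N(v)$ determines the unique winning answer $a_v\in\Lambda:=\{0,1\}^t$ of the second player.

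**The channel.** The inputs are the pairs $(i,a)$ with $a$ a valid answer to $i$. The channel chooses a uniformly random $v$ compatible with $i$. It then chooses a uniformly random function $h:\Lambda\to N(v)$ subject to $h(a_v)=i$, and outputs $(v,h)$. Thus

$$
W(v,h|i,a)=3^{-t}\,|N(v)|^{1-|\Lambda|}\ \mathbf 1\big[i\in N(v),\ h(a_v)=i\big]. \tag{12}
$$

With entanglement, the sender plays the game on question $i$ and sends $(i,a)$. The receiver plays on question $v$, obtains $a_v$, and outputs $h(a_v)=i$. Hence $\mathrm S^*(W,k)=1$.

**Unassisted codes.** An optimal unassisted code is given by a set $\mathcal K$ of at most $M$ inputs, and it succeeds with probability $\frac1M\sum_y\max_{x\in\mathcal K}W(y|x)$. Put $\mathcal K_i:=\{a:(i,a)\in\mathcal K\}$. For $b\in\Lambda$, let $r_{v,b}$ be the fraction of $i\in N(v)$ for which some $a\in\mathcal K_i$ has $a_v=b$. A uniformly random function has independent values, so (12) gives

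$$
\mathrm S(W,k)=1-\mathbb E_v\prod_{b\in\Lambda}(1-r_{v,b}). \tag{13}
$$

Set $m_v:=\sum_br_{v,b}$ and $\eta_v:=\max_br_{v,b}$. Then $\mathbb E_v\,m_v\le\mathbb E_i|\mathcal K_i|\le1$.

To bound $\eta_v$, consider the following classical strategy. The second player answers with a $b$ that maximizes $r_{v,b}$. The first player answers with a uniformly random element of $\mathcal K_i$, or arbitrarily if this set is empty. With probability $\mathbb E_v\,\eta_v$, the set $\mathcal K_i$ contains a winning answer. For any $R>0$, it has more than $R$ elements with probability at most $1/R$. Therefore $\varepsilon\ge(\mathbb E_v\,\eta_v-1/R)/R$. Choosing $R=\varepsilon^{-1/2}$ gives $\mathbb E_v\,\eta_v\le2\sqrt\varepsilon$.

Since $1-r\ge e^{-r}(1-r^2)$ on $[0,1]$ and $me^{-m}\le1/e$, we have

$$
\prod_b(1-r_{v,b})\ge e^{-m_v}\Big(1-\sum_br_{v,b}^2\Big)\ge e^{-m_v}(1-\eta_vm_v)\ge e^{-m_v}-\frac{\eta_v}e .
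$$

Inserting this into (13) and using Jensen's inequality yields $\mathrm S(W,k)\le1-1/e+2\sqrt\varepsilon/e$. As $\varepsilon=2\gamma^{\lfloor k/3\rfloor}$, this is the stated bound. The limit follows by combining it with (1). ∎

## Appendix A. A Protocol Attaining $\sqrt2$

On input $x\in\mathbb F_2^n$, the channel $T_n$ chooses $a\in\mathbb F_2^n$ uniformly and outputs $(a,a\cdot x)$. Apart from allowing $a=0$, this is the channel used in [11] to show that the non-signaling bound is tight. Two distinct inputs are separated by half of all $a$, so $\beta(T_n)=1/2$.

As in Tsirelson's construction of quantum correlations [16], we use anticommuting observables. Let $\mathsf X_j,\mathsf Z_j$ be the Pauli matrices on the $j$-th of $n$ qubits, and set

$$
\gamma_j:=\mathsf Z_1\cdots\mathsf Z_{j-1}\mathsf X_j,\qquad U:=\frac1{\sqrt n}\sum_{j=1}^n\gamma_j .
$$

The $\gamma_j$ are anticommuting Hermitian involutions, so $U$ is a Hermitian unitary. In (4) take $\sigma=2^{-n}\mathbb 1$, $E_x=|x\rangle\langle x|$ and $F_x=UE_xU$. With $\mathsf Z^a:=\prod_j\mathsf Z_j^{a_j}$, we have

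$$
\sum_xT_n(a,b|x)(E_x-F_x)=2^{-n-1}(-1)^b\big(\mathsf Z^a-U\mathsf Z^aU\big).
$$

The operator $\gamma_j$ anticommutes with $\mathsf Z^a$ if $a_j=1$, and commutes with it otherwise. Hence

$$
\mathsf Z^a-U\mathsf Z^aU=2\,\mathsf Z^aU_aU,\qquad U_a:=\frac1{\sqrt n}\sum_{j:\,a_j=1}\gamma_j .
$$

Here $U_a^2=(|a|/n)\mathbb 1$, where $|a|$ is the Hamming weight. All singular values of $\mathsf Z^a-U\mathsf Z^aU$ therefore equal $2\sqrt{|a|/n}$, and (4) gives

$$
\beta^*(T_n)\ge\mathbb E_a\sqrt{|a|/n}\ \longrightarrow\ \frac1{\sqrt2}
$$

by the law of large numbers. The upper bound in Theorem 3 gives $\beta^*(T_n)\le1/\sqrt2$, so $\beta^*(T_n)\to1/\sqrt2$.

## Appendix B. Proof of the Trace Norm Inequality

The trace norm is convex, so Jensen's inequality points in the wrong direction for Proposition 4. We write the norm as an integral of logarithms of determinants, in the manner of Coulson's formula [5]. We then bound each of these by a function that is concave in every variable separately. For diagonal $P$, the concavity used below is due to Gillenwater, Kulesza and Taskar [10].

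**Lemma 8.** *Let $\{A_x\}$ be a finite POVM on a finite-dimensional space. Let $\xi_x\in\{0,1\}$ be independent with mean $p$, and put $P:=\sum_x\xi_xA_x$. For every invertible matrix $V$,*

$$
\mathbb E\ln\big|\det\big(\mathbb 1+P(V-\mathbb 1)\big)\big|\le\ln\det\big((1-p)\mathbb 1+p|V|\big).
$$

*Proof.* For $H\succ0$ and $0\preceq P\preceq\mathbb 1$, define

$$
\varphi_H(P):=\ln\det\big(\mathbb 1+P(H-\mathbb 1)\big)=\ln\det\big(\mathbb 1-P+P^{1/2}HP^{1/2}\big).
$$

The last matrix is positive definite, so $\varphi_H$ is finite.

By the polar decomposition, $\begin{pmatrix}|V^*|&V\\V^*&|V|\end{pmatrix}\succeq0$. It follows that

$$
\begin{pmatrix}\mathbb 1-P+P^{1/2}|V^*|P^{1/2}&\mathbb 1-P+P^{1/2}VP^{1/2}\\[2pt]\mathbb 1-P+P^{1/2}V^*P^{1/2}&\mathbb 1-P+P^{1/2}|V|P^{1/2}\end{pmatrix}\succeq0 .
$$

A positive semidefinite matrix with square blocks $K_{ij}$ satisfies $|\det K_{12}|^2\le\det K_{11}\det K_{22}$. Hence

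$$
\ln\big|\det\big(\mathbb 1+P(V-\mathbb 1)\big)\big|\le\tfrac12\varphi_{|V^*|}(P)+\tfrac12\varphi_{|V|}(P). \tag{14}
$$

We claim that $\varphi_H$ is concave along positive semidefinite directions. Let $0\preceq P\preceq P+A\preceq\mathbb 1$, and put $K:=H-\mathbb 1$. The matrix

$$
\Gamma:=K(\mathbb 1+PK)^{-1}=(\mathbb 1+KP)^{-1}K
$$

is Hermitian. Thus $A^{1/2}\Gamma A^{1/2}$ has real eigenvalues $g_j$, and

$$
\det\big(\mathbb 1+(P+\theta A)K\big)=\det(\mathbb 1+PK)\prod_j(1+\theta g_j).
$$

The left-hand side does not vanish for $\theta\in[0,1]$, so every factor $1+\theta g_j$ is positive on this interval. Therefore $\theta\mapsto\varphi_H(P+\theta A)=\varphi_H(P)+\sum_j\ln(1+\theta g_j)$ is concave, as claimed.

Consequently, $\varphi_H(\sum_x\xi_xA_x)$ is concave in each $\xi_x\in[0,1]$ when the other variables are fixed in $[0,1]$. Applying Jensen's inequality to one variable at a time gives $\mathbb E\,\varphi_H(P)\le\varphi_H(p\mathbb 1)$. The lemma follows from (14), because $|V|$ and $|V^*|$ have the same eigenvalues. ∎

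*Proof of Proposition 4.* Let $\Delta:=\sum_x\xi_x\sigma^{1/2}(E_x-F_x)\sigma^{1/2}$. Applying the identity $|\lambda|=\frac1\pi\int_0^\infty\ln(1+\lambda^2/t^2)\,dt$ to the eigenvalues of $\Delta$ gives

$$
\|\Delta\|_1=\frac2\pi\int_0^\infty\ln\Big|\det\Big(\mathbb 1+\frac it\Delta\Big)\Big|\,dt . \tag{15}
$$

We combine the two measurements into the single POVM $A_x:=E_x\oplus F_x$, and put $P:=\sum_x\xi_xA_x$. Then

$$
\Delta=\sigma^{1/2}\begin{pmatrix}\mathbb 1&\mathbb 1\end{pmatrix}P\begin{pmatrix}\mathbb 1\\-\mathbb 1\end{pmatrix}\sigma^{1/2}.
$$

Sylvester's identity $\det(\mathbb 1+RS)=\det(\mathbb 1+SR)$ now gives

$$
\det\Big(\mathbb 1+\frac it\Delta\Big)=\det\big(\mathbb 1+P(V_t-\mathbb 1)\big),\qquad
V_t:=\mathbb 1+\frac it\begin{pmatrix}\sigma&\sigma\\-\sigma&-\sigma\end{pmatrix}.
$$

The matrix $V_t$ does not depend on the measurements. In an eigenbasis of $\sigma$, it is a direct sum of blocks

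$$
v=\begin{pmatrix}1+is&is\\-is&1-is\end{pmatrix},\qquad s=\frac{\lambda_j}t,
$$

one for each eigenvalue $\lambda_j$ of $\sigma$. Such a block has $\det v=1$ and $\operatorname{Tr}v^*v=2+4s^2$, so $\operatorname{Tr}|v|=2\sqrt{1+s^2}$. Thus

$$
\det\big(\bar p\,\mathbb 1+p|v|\big)=p^2+\bar p^2+2p\bar p\sqrt{1+s^2}=:\Phi(s).
$$

The integrand in (15) is non-negative, so we may exchange expectation and integration. Lemma 8 and $\sum_j\lambda_j=1$ give

$$
\mathbb E\|\Delta\|_1\le\frac2\pi\sum_j\int_0^\infty\ln\Phi(\lambda_j/t)\,dt=\frac2\pi\int_0^\infty\frac{\ln\Phi(s)}{s^2}\,ds .
$$

We integrate by parts, noting that $\ln\Phi(s)/s$ vanishes at both ends. We then substitute $\zeta=s+\sqrt{1+s^2}$, for which $\Phi(s)=(p+\bar p\zeta)(\bar p+p\zeta)/\zeta$. This yields

$$
\int_0^\infty\frac{\ln\Phi(s)}{s^2}\,ds
=\int_0^\infty\frac{2p\bar p\,ds}{\sqrt{1+s^2}\,\Phi(s)}
=\int_1^\infty\frac{2p\bar p\,d\zeta}{(p+\bar p\zeta)(\bar p+p\zeta)}
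=2p\bar p\,\frac{\ln(\bar p/p)}{\bar p-p}.
$$

For $p=1/2$ the integral equals one. Multiplying by $2/\pi$ gives $G(p)$. ∎
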